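\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Score Equivalence for Staged Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Different staged trees can describe one and the same family of distributions, and a default score for model selection should not favour one such description over another. Hughes, Strong and Shenvi showed that their path uniform Bayesian Dirichlet score, the BDepu, meets this requirement. Their proof tracks the score through the swap and resize operators, and relies on the theorem that these operators connect any two statistically equivalent trees. We give a short, self-contained proof that needs neither the operators nor that theorem. Each new observation multiplies the score by the probability of that observation under a maximum likelihood estimate, and this estimate depends on the tree only through its family of distributions. The proof applies to arbitrary positive prior weights on the paths.
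\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A staged tree describes a discrete process by drawing its possible histories as the paths of a tree, and recording which nodes share their transition probabilities \citep{smith08}. Several trees, showing events in different orders or at different levels of detail, may define the same set of distributions. Such trees are called \textit{statistically equivalent}. Their causal readings can conflict, yet observational data cannot decide between them. A scoring function that always ties on such trees is called \textit{score-equivalent}.

For Bayesian networks, the BDe and BDeu scores have this property \citep{heckerman95, chickering95}. \citet{cowell14} adapted the BDeu to stratified staged trees. \citet{hughes22} then introduced the BDepu, which spreads an imaginary sample evenly over the root-to-leaf paths, and showed in their Theorem 3.6 that it is score-equivalent for all square-free staged trees, stratified or not. Theirs is the only earlier proof known to us. It uses five lemmas to show that the score survives two graphical operations, the swap and the resize. It then appeals to the main theorem of \citet{gorgen18}, by which any two statistically equivalent square-free trees are linked by a finite sequence of these operations.

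Here we never transform one tree into another. We write the score as a product of maximum likelihood estimates, one for each observation, and these are determined by the set of distributions alone. Both the five lemmas and the theorem of G\"orgen and Smith are thereby replaced by two brief calculations, one using $\log x \leq x-1$ and the other $\Gamma(x+1) = x\Gamma(x)$.

Each ingredient has a history. Lemma \ref{lem:mle} is the known formula for the maximum likelihood estimate in a staged tree \citep[Proposition 11]{duarte21}, and we include its proof. The use of this estimate as an invariant of the equivalence class appears in \citet[Corollary 16]{duarte21}, who characterise statistical equivalence through the minimal Horn pair that encodes it; we do not need their characterisation. Lemma \ref{lem:product} is an instance of the prequential factorisation of a marginal likelihood \citep{dawid84}, with Dirichlet hyperparameters read in the usual way as imaginary counts. Our contribution is to notice that these two facts together give score equivalence.

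Section \ref{sec:trees} fixes notation, and Section \ref{sec:score} contains the whole proof. Section \ref{sec:example} illustrates it on the Titanic data, and Section \ref{sec:discussion} comments on its scope.

\section{Staged Trees}
\label{sec:trees}

An \textit{event tree} is a finite rooted tree whose edges point away from the root. Its non-leaf nodes are called \textit{situations}, and its set $\Lambda$ of root-to-leaf paths is the set of possible outcomes. A \textit{staged tree} $\mathcal{S}$ is an event tree whose situations are partitioned into \textit{stages} $u_1, \dots, u_J$, where every situation in $u_j$ has the same number $r_j \geq 1$ of outgoing edges, numbered $1, \dots, r_j$. The $k$th edge out of any situation in $u_j$ carries the \textit{label} $(j,k)$. We write $(j,k) \in \lambda$ when the path $\lambda$ contains an edge with this label.

We keep the standing assumption of \citet{hughes22} that all staged trees are \textit{square-free}: each path visits each stage at most once.

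A \textit{parameter} $\theta$ gives each label a probability $\theta_{jk} > 0$, subject to $\sum_{k} \theta_{jk} = 1$ for every $j$. It defines a distribution on $\Lambda$ by
\begin{align*}
    p_\theta(\lambda) = \prod_{(j,k) \in \lambda} \theta_{jk}.
\end{align*}
The \textit{model} $\mathcal{M}(\mathcal{S})$ is the set of all these distributions.

\begin{definition}[Statistical equivalence]
Two staged trees $\mathcal{S}$ and $\mathcal{S}'$, whose paths are identified with a common set of outcomes $\Lambda$, are statistically equivalent if $\mathcal{M}(\mathcal{S}) = \mathcal{M}(\mathcal{S}')$.
\end{definition}

Nothing is lost by taking the parameters to be positive, as in \citet{gorgen18}. If zeros are allowed, then $\mathcal{M}(\mathcal{S})$ is exactly the set of strictly positive members of the enlarged model, because every label lies on some path. Trees with equal enlarged models are therefore equivalent in the sense above.

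Finally, for any function $w$ on $\Lambda$, we write its totals over labels and over stages as
\begin{align}
    w_{jk} = \sum_{\lambda \,:\, (j,k) \in \lambda} w(\lambda)
    \qquad \text{and} \qquad
    \overline{w}_j = \sum_{k=1}^{r_j} w_{jk}.
    \label{eqn:totals}
\end{align}
These are linear in $w$, and they are positive whenever $w$ is.

\section{Score Equivalence for Staged Trees}
\label{sec:score}

\subsection{BD-Metric}

Let $\mathcal{D} = (\lambda_1, \dots, \lambda_N)$ be a complete sample, listed in any fixed order, in which the outcome $\lambda$ occurs $n(\lambda)$ times. In the notation \eqref{eqn:totals}, $n_{jk}$ counts the units that leave stage $u_j$ by a $k$th edge. Give each outcome a prior weight $a(\lambda) > 0$, and place independent Dirichlet priors on the stages, with the totals $a_{jk}$ as hyperparameters. The BD-metric, which is the resulting marginal likelihood \citep{freeman11}, is defined by
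\begin{align}
    \text{BD}(\mathcal{S}, \mathcal{D}; a)
    = \prod_{j=1}^{J} \left[
    \frac{\Gamma(\overline{a}_j)}{\Gamma(\overline{a}_j + \overline{n}_j)}
    \prod_{k=1}^{r_j} \frac{\Gamma(a_{jk} + n_{jk})}{\Gamma(a_{jk})} \right].
    \label{eqn:bd}
\end{align}

\subsection{BDepu}

For an imaginary sample size $\alpha > 0$, \citet{hughes22} take the hyperparameter of the label $(j,k)$ to be $\alpha / |\Lambda|$ times the number of paths through edges with that label. Their BDepu is thus \eqref{eqn:bd} with the constant weights $a(\lambda) = \alpha / |\Lambda|$.

For any $w : \Lambda \to (0, \infty)$, define
\begin{align*}
    \hat{p}_{\mathcal{S}}(\lambda \mid w) = \prod_{(j,k) \in \lambda} \frac{w_{jk}}{\overline{w}_j}.
\end{align*}
The first lemma shows that this quantity is determined by $w$ and the model, and the second that the score is built from it.

\begin{lemma}
\label{lem:mle}
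The distribution $\hat{p}_{\mathcal{S}}(\cdot \mid w)$ is the unique maximiser over $p \in \mathcal{M}(\mathcal{S})$ of
$\ell_w(p) = \sum_{\lambda \in \Lambda} w(\lambda) \log p(\lambda)$.
\end{lemma}

\begin{proof}
The numbers $\hat{\theta}_{jk} = w_{jk} / \overline{w}_j$ form a parameter, and $\hat{p}_{\mathcal{S}}(\cdot \mid w) = p_{\hat{\theta}}$. For any parameter $\theta$, collecting terms by label and using $\log x \leq x - 1$ gives
\begin{align*}
    \ell_w(p_\theta) - \ell_w(p_{\hat{\theta}})
    = \sum_{j,k} w_{jk} \log \frac{\theta_{jk}}{\hat{\theta}_{jk}}
    \leq \sum_{j,k} \left( \overline{w}_j \theta_{jk} - w_{jk} \right)
    = 0.
\end{align*}
Since $\log x < x - 1$ for $x \neq 1$, equality forces $\theta = \hat{\theta}$.
\end{proof}

\begin{lemma}
\label{lem:product}
Let $n^{(i)}(\lambda)$ be the number of occurrences of $\lambda$ among $\lambda_1, \dots, \lambda_i$, so that $n^{(0)} = 0$. Then
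\begin{align}
    \textup{BD}(\mathcal{S}, \mathcal{D}; a)
    = \prod_{i=1}^{N} \hat{p}_{\mathcal{S}}\big(\lambda_i \mid a + n^{(i-1)}\big).
    \label{eqn:product}
\end{align}
\end{lemma}

\begin{proof}
Both sides equal $1$ when $N = 0$. Append an observation $\lambda$ to a sample with counts $n$. As $\lambda$ visits no stage twice, this raises $n_{jk}$ and $\overline{n}_j$ by exactly one for each $(j,k) \in \lambda$, and changes no other total. By $\Gamma(x+1) = x \Gamma(x)$, the score \eqref{eqn:bd} is multiplied by
\begin{align*}
    \prod_{(j,k) \in \lambda} \frac{a_{jk} + n_{jk}}{\overline{a}_j + \overline{n}_j}
    = \hat{p}_{\mathcal{S}}(\lambda \mid a + n).
\end{align*}
The claim follows by induction on $N$.
\end{proof}

\begin{theorem}
\label{thm:main}
If $\mathcal{S}$ and $\mathcal{S}'$ are statistically equivalent, then $\textup{BD}(\mathcal{S}, \mathcal{D}; a) = \textup{BD}(\mathcal{S}', \mathcal{D}; a)$ for every sample $\mathcal{D}$ and all weights $a : \Lambda \to (0, \infty)$. In particular, the two trees have the same BDepu for every $\mathcal{D}$ and every $\alpha > 0$.
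\end{theorem}

\begin{proof}
For each positive $w$, Lemma \ref{lem:mle} says that $\hat{p}_{\mathcal{S}}(\cdot \mid w)$ and $\hat{p}_{\mathcal{S}'}(\cdot \mid w)$ are each the unique maximiser of the same function $\ell_w$ over the same set $\mathcal{M}(\mathcal{S}) = \mathcal{M}(\mathcal{S}')$. They are therefore equal, and the products \eqref{eqn:product} for the two trees agree factor by factor. The choice $a(\lambda) = \alpha / |\Lambda|$ gives the BDepu.
\end{proof}

\section{Revisiting a Real World Dataset}
\label{sec:example}

\citet{hughes22} draw three equivalent trees for the $2201$ people aboard the Titanic. The tree $\mathcal{S}_1$ branches on Role, Sex, Age and Survival in turn. In $\mathcal{S}_2$, Age comes before Sex, and in $\mathcal{S}_3$ the four outcomes for the crew leave a single situation. There are $12$ paths and $\alpha = 12$, so each path has prior weight $1$.

Imagine that one more record is added, for a woman in the crew who survived. The data already contain $885$ crew members, all adults, of whom $23$ are women and $20$ are surviving women. These three groups occupy $4$, $2$ and $1$ paths, so their totals under $a + n$ are $889$, $25$ and $21$, out of $2213$. The new record multiplies the three scores by
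\begin{align*}
    \mathcal{S}_1 &: \quad \frac{889}{2213} \cdot \frac{25}{889} \cdot \frac{889}{889} \cdot \frac{21}{25}, \\
    \mathcal{S}_2 &: \quad \frac{889}{2213} \cdot \frac{889}{889} \cdot \frac{25}{889} \cdot \frac{21}{25}, \\
    \mathcal{S}_3 &: \quad \frac{889}{2213} \cdot \frac{21}{889}.
\end{align*}
These are three factorisations of the single number $21/2213$, the maximum likelihood estimate of the probability of this outcome when the real and imaginary samples are pooled.

\section{Discussion}
\label{sec:discussion}

The proof makes no use of the uniformity of the prior. It needs only that both trees take their hyperparameters from the same weights on the outcomes. Theorem \ref{thm:main} therefore also covers the informative analogue of the BDe that \citet{hughes22} describe in their discussion, where $a = \alpha p_0$ for a strictly positive distribution $p_0$ on the paths. This $p_0$ need not belong to the model.

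The corresponding result for Bayesian networks is a special case. Listing the variables of a discrete network in a topological order gives a square-free staged tree, with one stage for each variable and each configuration of its parents. With $a = \alpha p_0$, Equation \eqref{eqn:bd} is then the BDe marginal likelihood. Networks that represent the same distributions thus receive the same value, and the edge reversals of \citet{chickering95} are not required to see this.

Square-freeness matters in Lemma \ref{lem:product}. A path that visits a stage twice raises that stage's total by two, so the update contains a factor $x(x+1)$ where the maximum likelihood estimate contains $x^2$. Such trees lie outside the theorem of \citet{hughes22}, and we make no claim about them.

\end{document}
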